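# Lower bounds for the Krylov–Uzawa iteration on smooth three-dimensional domains and extremal properties of the ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the Krylov–Uzawa iteration for the Stokes problem can converge, on the operator level, in a bounded $C^\infty$ domain $\Omega\subset\mathbf R^3$. On every such domain the $k$th root of the worst-case relative error after $k$ steps is at least $c(\Omega)/k$ with $c(\Omega)>0$. On a ball it is asymptotic to $\mathrm e/(4k)$. The ball is the unique asymptotically fastest domain among convex domains with positive boundary curvature, and also among solids of revolution with connected boundary. Among convex domains with positive boundary curvature and a plane of symmetry, only the ball attains the order $1/k$ at all.

**Mathematics Subject Classification** 65J10 · 65F10 · 35P20

## 1 Introduction

The Stokes problem

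$$-\Delta\mathbf u+\nabla p=\mathbf f,\qquad \operatorname{div}\mathbf u=0,\qquad \mathbf u|_{\partial\Omega}=0 \tag{1.1}$$

can be solved by applying the conjugate gradient (CG) method to its pressure equation [20]. Axelsson and Karátson [3] showed that this Krylov–Uzawa iteration converges superlinearly on $C^3$ domains. For the $k$th root of the error they state the bounds $O(\ln k/k)$ in the plane and $O(k^{-2/3})$ in space (on the latter, see Remark 5.1). Pointing to the disk and the ball, they observe that symmetric domains may behave better. On a disk, in fact, the iteration stops after two steps.

We study how much a favourable shape can gain in three dimensions. Throughout, $\Omega\subset\mathbf R^3$ is a bounded connected domain with $C^\infty$ boundary $\Gamma$, and the iteration is carried out exactly in function space. We call $\Omega$ *strongly convex* if it is convex and the principal curvatures $\kappa_1,\kappa_2$ of $\Gamma$ are positive. Let $\varrho_k(\Omega)$ be the $k$th root of the worst-case relative energy error after $k$ steps. We prove the following.

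- Every such $\Omega$ satisfies $\liminf k\varrho_k(\Omega)>0$, and on a ball $k\varrho_k(\Omega)\to\mathrm e/4$.
- If $\Omega$ is strongly convex, then
$$\liminf_{k\to\infty}k\varrho_k(\Omega)\ge\frac{\mathrm e}{4}\sqrt{1+D(\Omega)},\qquad D(\Omega):=\frac{3}{32\pi}\int_\Gamma(\kappa_1-\kappa_2)^2\,dA. \tag{1.2}$$
- If $\Gamma$ is a connected surface of revolution other than a round sphere, then $\liminf k\varrho_k(\Omega)>\mathrm e/4$.
- If $\Omega$ is strongly convex, has a plane of symmetry and is not a ball, then $k\varrho_k(\Omega)\to\infty$.

Each lower bound holds for one smooth right-hand side that does not depend on $k$. We leave open whether $\mathrm e/4$ is a lower bound on all smooth domains.

The relevant spectrum is the Cosserat spectrum [7,8,16]. Superlinear CG convergence is treated in [4,24], and shape-dependent upper bounds for Krylov methods in [10]. Two extremal properties of the ball come closest to our results. Wheeler [23] proved that it uniquely maximizes the inf-sup constant, which governs the classical linear estimate. Miyanishi [17] expressed the Weyl constant of the Neumann–Poincaré operator through the Willmore energy and showed that the sphere minimizes it. Up to a factor, that operator has the principal symbol that occurs below; see [2,14] for related dynamics and finer asymptotics.

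A Weyl law counts eigenvalues with multiplicity, whereas the CG method removes a whole eigenspace in one step. A lower bound therefore needs many *separated* eigenvalues. We obtain them from a Hamiltonian flow on $T^*\Gamma$, using the link between closed trajectories and eigenvalue clusters due to Duistermaat and Guillemin [9], Helton [12] and Weinstein [22]. The main step is to show that, in the classes above, this flow cannot close up faster than it does on the sphere.

Section 2 reduces the Schur complement to the boundary, and Sect. 3 contains the estimates for the CG method. The flow is studied in Sect. 4. The main theorem follows in Sect. 5.

## 2 The Schur complement of the Stokes problem

### 2.1 Eigenvalues and frequencies

Let $\Delta^{-1}$ be the inverse of the Dirichlet Laplacian. The pressure in (1.1) solves

$$Sp=\operatorname{div}\Delta^{-1}\mathbf f,\qquad S:=\operatorname{div}\Delta^{-1}\nabla. \tag{2.1}$$

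The operator $S$ is bounded and self-adjoint in $L^2(\Omega)$. It annihilates constants and is coercive on their orthogonal complement $L^2_0(\Omega)$. Let $\mathcal H\subset L^2(\Omega)$ be the subspace of harmonic functions. Since $S\Delta z=\Delta z$ for $z\in C_c^\infty(\Omega)$, we have $S=I$ on $\mathcal H^\perp$.

We call $\omega>1/2$ a *frequency* if

$$\lambda(\omega):=\frac12-\frac1{4\omega}$$

is an eigenvalue of $S$. We write $\mathcal F$ for the set of frequencies and $E_\omega$ for the corresponding orthogonal eigenprojections.

On the unit ball, a homogeneous harmonic polynomial $p$ of degree $n$ satisfies $\Delta^{-1}\nabla p=(|x|^2-1)\nabla p/(4n+2)$. This gives the classical formula

$$Sp=\frac{n}{2n+1}\,p,\qquad \mathcal F=\{n+\tfrac12:\ n\ge1\}. \tag{2.2}$$

### 2.2 Reduction to the boundary

Let $\nu$ be the outer unit normal and $\mathrm{II}=d\nu\cdot dx$ the second fundamental form. For $(x,\xi)\in T^*\Gamma\setminus0$, let $\mathbf v=\xi/|\xi|$ and let $\mathbf w\perp\mathbf v$ be a unit tangent vector. Put

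$$a:=\mathrm{II}(\mathbf v,\mathbf v),\qquad b:=\mathrm{II}(\mathbf v,\mathbf w),\qquad \kappa:=\mathrm{II}(\mathbf w,\mathbf w).$$

We denote by $\Psi^m$ the classical pseudodifferential operators of order $m$ on $\Gamma$. Subprincipal symbols are defined by identifying functions with half-densities through $\sqrt{dA}$.

Let $\Pi$ be the harmonic extension operator and $\Lambda=\partial_\nu\Pi$ the Dirichlet-to-Neumann map. We use two known facts.

- The operator $G:=\Pi^*\Pi\in\Psi^{-1}$ is positive, injective and elliptic. The operator $U:=\Pi G^{-1/2}$ is unitary from $L^2(\Gamma)$ onto $\mathcal H$ and bounded from $H^l(\Gamma)$ to $H^l(\Omega)$ for $l\ge0$ [5, Sect. 3.2].
- The operator $\Lambda\in\Psi^1$ is self-adjoint, with principal symbol $|\xi|$ and subprincipal symbol $-\kappa/2$ [19, Chap. 12, App. C].

**Proposition 2.1** *We have $U^*SU=\frac12I-\frac14Q$, where $Q\in\Psi^{-1}$ is self-adjoint with principal and subprincipal symbols*

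$$q=\frac{\kappa}{|\xi|},\qquad \operatorname{sub}Q=\frac{\kappa^2-a\kappa-2b^2}{|\xi|^2}. \tag{2.3}$$

*In particular, the frequencies are the reciprocals of the eigenvalues of $Q$ in $(0,2)$.*

**Proof** The first step is Lichtenstein's substitution [15]. Let $p=\Pi\eta$ with $\eta\in C^\infty(\Gamma)$. Since $\Delta(x_jp)=2\partial_jp$, the field $\mathbf z=\Delta^{-1}\nabla p$ has components $z_j=\frac12(x_jp-\Pi(x_j\eta))$. The function $Sp=\operatorname{div}\mathbf z$ is harmonic. As $\mathbf z|_\Gamma=0$, its trace is

$$\sum_j\nu_j\partial_\nu z_j=\tfrac12\eta-\tfrac14Q_0\eta,\qquad Q_0:=2\sum_{j=1}^3\nu_j[\Lambda,x_j].$$

The symbol of order zero of $Q_0$ vanishes because $\sum\nu_j\,dx_j=0$ on $\Gamma$. Hence $Q=G^{1/2}Q_0G^{-1/2}$ belongs to $\Psi^{-1}$. It is self-adjoint because $S$ is, so its principal symbol is real.

It follows that $Q-Q_0=[G^{1/2},Q_0]G^{-1/2}\in\Psi^{-2}$ has a purely imaginary principal symbol. Modulo $\Psi^{-3}$, therefore,

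$$Q=\tfrac12(Q+Q^*)\equiv\tfrac12(Q_0+Q_0^*)=-\sum_j\big[[\Lambda,x_j],\nu_j\big].$$

Commutation with a function $\eta$ acts on both the principal and the subprincipal symbol as $-i\{\cdot,\eta\}$. Thus the two symbols of $Q$ arise by applying $\sum_{l,n}\mathrm{II}_{ln}\partial_{\xi_l}\partial_{\xi_n}$ to $|\xi|$ and to $-\kappa/2$.

The first gives $\kappa/|\xi|$. For the second, fix a unit covector and use coordinates $(\xi_1,\xi_2)$ in its frame $(\mathbf v,\mathbf w)$. With $t=\xi_2/\xi_1$, the function $\kappa$ at nearby covectors equals $\kappa-2bt+(a-\kappa)t^2+O(t^3)$. Its derivatives $\partial_1^2$, $\partial_1\partial_2$, $\partial_2^2$ at $(1,0)$ are $0$, $2b$, $2(a-\kappa)$. Hence $\operatorname{sub}Q=-\frac12(4b^2+2\kappa(a-\kappa))$ there, and (2.3) follows by homogeneity. □

## 3 Estimates for the Krylov–Uzawa iteration

### 3.1 The iteration and its initial errors

The Krylov–Uzawa iteration is the CG method for (2.1) in $L^2_0(\Omega)$. Let $(\mathbf u^*,p^*)$ be the exact solution, $e_k=p_k-p^*$ and $\|e\|_S=\langle Se,e\rangle^{1/2}$. Then

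$$\|e_k\|_S=\min_{P\in\pi_k^1}\|P(S)e_0\|_S, \tag{3.1}$$

where $\pi_k^1$ consists of the polynomials of degree at most $k$ with $P(0)=1$. The number $\|e_k\|_S$ is also the $H_0^1$ error of the velocity $\Delta^{-1}(\nabla p_k-\mathbf f)$. We set

$$\varrho_k(e_0):=\Big(\frac{\|e_k\|_S}{\|e_0\|_S}\Big)^{1/k},\qquad \varrho_k(\Omega):=\sup_{e_0\ne0}\varrho_k(e_0).$$

A lower bound must exclude initial errors that miss most eigenspaces. We call $e_0$ *nondegenerate* if

$$\|E_\omega e_0\|_{L^2}\ge\exp(-\omega^{1/5})\quad\text{for all sufficiently large }\omega\in\mathcal F. \tag{3.2}$$

**Lemma 3.1** *There is $e_*\in C^\infty(\overline\Omega)\cap L_0^2(\Omega)$ with the following property. For any $\mathbf f$ and $p_0$, the right-hand side $\mathbf f+t\nabla e_*$ gives a nondegenerate initial error for almost every $t\in\mathbf R$.*

**Proof** Choose a real unit eigenfunction $\phi_\omega$ for each $\omega\in\mathcal F$. Since $U^*\phi_\omega=\omega^lQ^lU^*\phi_\omega$, we have $\|\phi_\omega\|_{H^l}\le C_l\omega^l$. Since $Q^2$ is Hilbert–Schmidt, $\sum_{\mathcal F}\omega^{-4}<\infty$. Hence $e_*:=\sum_{\mathcal F}\exp(-\omega^{1/6})\phi_\omega$ is smooth on $\overline\Omega$.

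The perturbation replaces $e_0$ by $e_0-te_*$. For fixed $\omega$, the inequality in (3.2) fails on a set of $t$ of measure at most $2\exp(\omega^{1/6}-\omega^{1/5})$. These measures are summable, and the Borel–Cantelli lemma applies. □

### 3.2 An upper estimate on the ball

For $\beta>0$, the Tricomi–Carlitz polynomials are defined by $f_{-1}=0$, $f_0=1$ and

$$(n+1)f_{n+1}(y)=(n+\beta)\,y\,f_n(y)-f_{n-1}(y). \tag{3.3}$$

Then $Z_k(x):=f_{2k}(\sqrt x)$ is a polynomial of degree $k$ with leading coefficient $\beta(\beta+1)\cdots(\beta+2k-1)/(2k)!$. For even indices, Carlitz's orthogonality relation [6] reads

$$\sum_{j=0}^\infty w_j\,(Z_kZ_l)\Big(\frac1{j+\beta}\Big)=\frac{\mathrm e^\beta\,\delta_{kl}}{(2k+\beta)\,(2k)!},\qquad w_j:=\frac{(j+\beta)^{j-1}\mathrm e^{-j}}{j!}. \tag{3.4}$$

By Stirling's formula, $w_j\asymp(j+1)^{-3/2}$ and $((2k)!)^{-1/(2k)}\sim\mathrm e/(2k)$. Below, $C$ denotes positive constants independent of $k$.

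**Lemma 3.2** *If $\Omega$ is a ball, then $\limsup k\varrho_k(\Omega)\le\mathrm e/4$.*

**Proof** Take $\beta=3/2$ and

$$P(\lambda):=(1-\lambda)\,\frac{Z_k(2-4\lambda)}{Z_k(2)}\in\pi_{k+1}^1.$$

By (2.2), the map $\lambda\mapsto2-4\lambda$ sends the spectrum of $S$ in $L_0^2(\Omega)$, apart from $1$, to $0$ and the nodes $1/(j+\beta)$. Induction in (3.3) gives $f_{n+1}(\sqrt2)\ge\sqrt2f_n(\sqrt2)>0$, so $Z_k(2)\ge2^k$.

Put $F_l=\sqrt{l!}\,f_l$ and $n=2k$. If $y=(j+\beta)^{-1/2}$ with $j\le n^3$, then (3.4) gives $F_n(y)^2\le C/w_j\le Cn^{9/2}$. If $0\le y\le n^{-3/2}$, then (3.3) gives

$$|F_{l+1}(y)|\le\tfrac2n|F_l(y)|+|F_{l-1}(y)|\qquad(l<n),$$

whence $|F_n(y)|\le(1+2/n)^n\le\mathrm e^2$. These two cases cover all the required points. Therefore $|P|\le Ck^{9/4}2^{-k}((2k)!)^{-1/2}$ on the spectrum, and (3.1) yields the claim. □

### 3.3 Lower estimates from separated frequencies

We call $g>0$ an *admissible step* if there are frequencies $\omega_n$, $n\ge n_0$, such that

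$$\sup_n|\omega_n-gn|<\infty,\qquad \inf_{i\ne j}|\omega_i-\omega_j|>0.$$

**Theorem 3.1** *If $g$ is an admissible step and $e_0$ is nondegenerate, then*

$$\liminf_{k\to\infty}k\varrho_k(e_0)\ge\frac{\mathrm e}{4g}.$$

**Proof** After shifting the index and dropping finitely many terms, we may assume that $gn-C\le\omega_n\le gn$ for $n\ge\beta$, where $\beta$ is a positive integer. We may also assume that all these frequencies satisfy (3.2). The separation then implies

$$|\omega_i-\omega_j|\ge g|i-j|\exp(-C/|i-j|)\qquad(i\ne j). \tag{3.5}$$

Let $k$ be large. We first treat the model set $X=\{1/n:n\ge\beta\}$. The monic multiple of $Z_k$ minimizes the weighted sum of squares in (3.4). Hence every monic polynomial $Z$ of degree $k$ satisfies

$$\sup_X|Z|\ge k^{-C}((2k)!)^{-1/2}.$$

Put $M=4k^2$ and $X_k=\{1/n:\beta\le n\le M^2\}$. Every point of $[0,1/M]$ is within $M^{-2}$ of $X_k\cap[0,1/M]$. On this interval Markov's inequality gives $\max|Z'|\le\frac12M^2\max|Z|$. It follows that $\sup_X|Z|\le2\max_{X_k}|Z|$, and so

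$$t_k:=\min_Z\max_{X_k}|Z|\ge k^{-C}((2k)!)^{-1/2}. \tag{3.6}$$

By the alternation theorem, the minimizer takes the values $\pm t_k$ alternately at $k+1$ points $1/j\in X_k$. Let $J$ be the set of these $j$. The divided difference of the minimizer on these points is $1$, that is,

$$\sum_{j\in J}\ \prod_{i\in J\setminus\{j\}}\Big|\frac1i-\frac1j\Big|^{-1}=\frac1{t_k}. \tag{3.7}$$

Now let $\ell_j$ be the Lagrange basis for the eigenvalues $\lambda_j=\lambda(\omega_j)$, $j\in J$. Using $0<\lambda_i<1/2$, (3.5) and $\sum_{i\in J\setminus\{j\}}|i-j|^{-1}\le2(1+\ln k)$, we find

$$|\ell_j(0)|\le\prod_{i\in J\setminus\{j\}}\frac{2\omega_i\omega_j}{|\omega_i-\omega_j|}\le k^C(2g)^k\prod_{i\in J\setminus\{j\}}\Big|\frac1i-\frac1j\Big|^{-1}.$$

Every $P\in\pi_k^1$ satisfies $1=\sum_JP(\lambda_j)\ell_j(0)$. By (3.7), some $j\in J$ has $|P(\lambda_j)|\ge k^{-C}(2g)^{-k}t_k$. Since $\omega_j\le16gk^4$, (3.2) and (3.6) give

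$$\|P(S)e_0\|_S\ge\lambda_j^{1/2}|P(\lambda_j)|\,\|E_{\omega_j}e_0\|_{L^2}\ge\exp(-Ck^{4/5})\,(2g)^{-k}((2k)!)^{-1/2}.$$

It remains to use (3.1) and take $k$th roots. □

## 4 The boundary flow and the spacing of the frequencies

### 4.1 The length of trajectories

The cone $\{\kappa>0\}\subset T^*\Gamma\setminus0$ is nonempty, since $\mathrm{II}$ is positive definite at a point of $\Gamma$ farthest from the origin. On this cone define

$$h:=1/q=|\xi|/\kappa,\qquad Y:=\{h=1\},\qquad \alpha:=(\xi\cdot dx)|_Y.$$

The Hamiltonian vector field $R$ of $h$ satisfies $\alpha(R)=1$ and $\iota_Rd\alpha=0$ on $Y$. Its flow $\Phi^t$, which may be incomplete, thus preserves $\alpha$. The time along a trajectory is the integral of $\alpha$. We define

$$T=T(\Omega):=\sup\{L:\ \text{some trajectory in $Y$ is defined and injective on }[0,L]\}\in(0,\infty].$$

Let $\psi$ be the angle between $\xi$ and the first principal direction. Then

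$$\kappa=\kappa_1\sin^2\psi+\kappa_2\cos^2\psi,\qquad a=\kappa_1+\kappa_2-\kappa,\qquad b^2=(\kappa_1-\kappa_2)^2\sin^2\psi\cos^2\psi.$$

Since $|\xi|=\kappa$ on $Y$, the invariant volume is $|\alpha\wedge d\alpha|=\kappa^2\,d\psi\,dA$. Direct integration gives

$$\int_0^\pi\kappa^2\,d\psi=\pi\Big(\kappa_1\kappa_2+\frac38(\kappa_1-\kappa_2)^2\Big),\qquad \int_0^\pi(a\kappa+2b^2-\kappa^2)\,d\psi=0. \tag{4.1}$$

We need a simple case of Wadsley's theorem [21]. We include a proof because the set $V$ below need not be compact.

**Lemma 4.1** *Let $T<\infty$, and let $V\subset Y$ be open, connected and a union of complete trajectories. Then these trajectories are closed, their minimal periods are at most $T$, and they have a common period.*

**Proof** The first two assertions follow from the definition of $T$. Let $F$ be the return map of a small transversal disk through $y\in V$. As the periods are bounded, there is $N$ such that every $y'$ near $y$ in this disk satisfies $F^j(y')=y'$ for some $1\le j\le N$. Thus $F^{N!}$ is the identity near $y$.

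Let $t(y')$ be the smooth return time of $F^{N!}$. Differentiating $\Phi^{t(y')}(y')=y'$ and applying $\alpha$ gives $dt=0$. Hence every point has a connected invariant neighbourhood on which the flow is a circle action. There the flow is isometric for an averaged metric.

Let $t_0$ be the period on one such neighbourhood. An isometry of a connected manifold that fixes a nonempty open set is the identity. Therefore the interior of the fixed point set of $\Phi^{t_0}$ is closed in $V$, and so it equals $V$. □

**Proposition 4.1** *If $\Omega$ is strongly convex and $T<\infty$, then every trajectory is closed with minimal period $\tau\ge2\pi\sqrt{1+D(\Omega)}$. In particular, every strongly convex domain satisfies $T\ge2\pi\sqrt{1+D(\Omega)}$.*

**Proof** Here $Y$ is diffeomorphic to the unit cotangent bundle of the sphere. Thus it is compact and connected, and $H_1(Y;\mathbf Z)$ has order $2$. By (4.1) and the Gauss–Bonnet theorem,

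$$\operatorname{vol}Y=8\pi^2(1+D(\Omega)).$$

By Lemma 4.1 the flow has a minimal common period $t_0$, so it defines a Seifert fibration. The base is orientable, and it has genus zero because $H_1$ is finite. Let $(n_i,m_i)$ be the Seifert invariants and $\epsilon=-\sum m_i/n_i$ the Euler number. The exceptional trajectories have periods $t_0/n_i$.

The standard presentation of the fundamental group [18] gives $|H_1(Y;\mathbf Z)|=|\epsilon|\prod n_i$. Moreover, $\operatorname{vol}Y=t_0^2|\epsilon|$ by [11, Cor. 6.3]; see also [1, (1.3)]. Hence

$$\operatorname{vol}Y=\frac{2t_0^2}{\prod n_i}.$$

The involution $\jmath(x,\xi)=(x,-\xi)$ reverses the flow and has no fixed point in $Y$. It maps no trajectory to itself, for $\jmath y=\Phi^ty$ would make $\Phi^{t/2}y$ a fixed point. Thus a trajectory of minimal period $\tau=t_0/n$ is accompanied by a second one with the same period. Consequently $\prod n_i\ge n^2$, and $8\pi^2(1+D(\Omega))\le2\tau^2$. □

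For surfaces of revolution convexity is not needed.

**Proposition 4.2** *If $\Gamma$ is a connected surface of revolution, then $T\ge2\pi$. Equality is possible only if $\Omega$ is a ball.*

**Proof** We may assume $T<\infty$. Let $\vartheta$ be the azimuth. Parametrize the positively oriented profile curve $(r,z)$ by arc length $s$, with $(r',z')=(\cos\varphi,\sin\varphi)$. Then $\kappa_1=\varphi'$ and $\kappa_2=(\sin\varphi)/r$.

By the theorem of turning tangents, $\varphi$ runs from $0$ to $\pi$ between the poles, or increases by $2\pi$ per turn if $\Gamma$ is a torus. In both cases there is an open interval $\mathcal I$ on which $0<\varphi<\pi$, with $\varphi=0$ at its left end and $\varphi=\pi$ at its right end. On $\mathcal I$ we have $\kappa_2>0$. Put $\mathcal I_+=\{s\in\mathcal I:\varphi'(s)>0\}$.

The angular momentum $m=\alpha(\partial_\vartheta)=r\kappa\sin\psi$ is conserved. Let $V$ be the component of $\{m>0\}\subset Y$ that contains the points with $s\in\mathcal I$ and small $\psi>0$. It contains all points with $s\in\mathcal I_+$ and $0<\psi<\pi$. Since $\kappa_1\kappa_2\,dA=\varphi'\sin\varphi\,ds\,d\vartheta$, (4.1) gives

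$$\operatorname{vol}V\ge2\pi^2\int_{\mathcal I_+}\varphi'\sin\varphi\,ds\ge2\pi^2\int_{\mathcal I}\varphi'\sin\varphi\,ds=4\pi^2. \tag{4.2}$$

We next show that $\operatorname{vol}V\le T^2$. The sets $V\cap\{m\ge c\}$, $c>0$, are compact. Hence the flow on $V$ is complete, and it is periodic by Lemma 4.1. Also, $m$ attains its maximum $m_*$ on $V$.

The quotient $\Sigma$ of $V$ by the rotations is a connected surface with area form $\sigma=\iota_{\partial_\vartheta}(\alpha\wedge d\alpha)$, and $\iota_R\sigma=dm$. The induced flow on $\Sigma$ is therefore a nontrivial circle action whose fixed points are the critical points of $m$. By the slice theorem, its orbit space is a connected one-dimensional manifold whose boundary points are the fixed points. The maximum of $m$ provides one such point. Thus the orbit space is an interval, and $m$ is strictly monotone on it.

Each nonempty level set of $m$ in $\Sigma$ is consequently a single orbit, of period at most $T$. The area of $\Sigma$ is the integral of this period with respect to $m$, so

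$$\operatorname{vol}V=2\pi\operatorname{area}\Sigma\le2\pi m_*T.$$

The trajectory on which $m=m_*$ is an orbit of the rotation group. Its minimal period is $\oint\alpha=2\pi m_*\le T$. This proves $\operatorname{vol}V\le T^2$, and (4.2) gives $T\ge2\pi$.

If $T=2\pi$, then equality holds in (4.2), and (4.1) forces $\kappa_1=\kappa_2$ on $\mathcal I_+$. As $\kappa_2>0$, the nonempty open set $\mathcal I_+$ is then closed in $\mathcal I$. So the whole zone over $\mathcal I$ is umbilic. Since $\varphi$ runs through $(0,\pi)$, the closure of this zone is a full round sphere, which must be $\Gamma$. □

### 4.2 Long trajectories and gaps in the spectrum

We recall a standard consequence of the theory of the wave group [9], [13, Sect. 29.1]. Let $H\in\Psi^1$ be elliptic and self-adjoint with $H\ge I$, and let $\sigma_H$ be its principal symbol. Let $B\in\Psi^0$ have principal symbol $\sigma_B$. Assume that no point of $WF(B)$ has a period in $(0,L)$ under the Hamiltonian flow of $\sigma_H$. Then, for $\chi\in C_c^\infty(-L/2,L/2)$ and $\omega\to\infty$,

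$$\|\hat\chi(H-\omega)B\|_{HS}^2=\frac\omega\pi\,\|\chi\|_{L^2}^2\int_{\sigma_H<1}|\sigma_B|^2\,dx\,d\xi+O(1). \tag{4.3}$$

Here $\hat\chi(s)=\int\chi(t)\mathrm e^{-its}dt$, and $HS$ denotes the Hilbert–Schmidt norm. Indeed, $\operatorname{Tr}(\mathrm e^{-itH}BB^*)$ is smooth for $0<|t|<L$, and its singularity at $t=0$ gives the main term.

**Theorem 4.1** *Every $g>2\pi/T$ is an admissible step, where $2\pi/\infty=0$.*

**Proof** Choose $L$ with $2\pi/g<L<T$ and a trajectory $\gamma$ that is injective on $[-L/2,L/2]$. The first Dirichlet eigenvalue of this interval is $(\pi/L)^2$. Hence there is $\chi\in C_c^\infty(-L/2,L/2)$ with

$$\theta:=\|\chi'\|_{L^2}/\|\chi\|_{L^2}<g/2.$$

The operator $Q$ need not be elliptic, so we modify it away from this arc of $\gamma$. We add a self-adjoint element of $\Psi^{-1}$ whose wave front set avoids a conic neighbourhood $\mathcal O$ of the arc, chosen so that the sum has positive principal symbol. We then take a self-adjoint parametrix of the sum and change finitely many of its eigenvalues. This gives an elliptic $H\in\Psi^1$ with $H\ge I$ such that $Q-H^{-1}$ is microlocally smoothing in $\mathcal O$. In particular, $\sigma_H=h$ there.

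The point $\gamma(0)$ has no period in $(0,L]$, and by continuity neither do nearby points. Choose $B\in\Psi^0$ with $\sigma_B\not\equiv0$ and with $WF(B)$ in a small cone around $\gamma(0)$. We take the cone so small that (4.3) applies and the flow keeps $WF(B)$ in $\mathcal O$ for $|t|\le L/2$. Put

$$A:=H-\omega,\qquad W:=\hat\chi(A)B=\int\chi(t)\,\mathrm e^{it\omega}\mathrm e^{-itH}B\,dt.$$

Applying (4.3) to $\chi$ and its derivatives gives

$$\|W\|_{HS}^2\asymp\omega,\qquad \|AW\|_{HS}=(\theta+o(1))\|W\|_{HS},\qquad \|A^jW\|_{HS}=O(\|W\|_{HS})\quad(j=2,3).$$

By propagation of singularities, $(Q-H^{-1})\mathrm e^{-itH}B$ has a kernel that is smooth in all variables, including $t$, for $|t|<L/2$. Integration by parts in $t$ shows that $\|(Q-H^{-1})W\|_{HS}=O(\omega^{-N})$ for every $N$. Together with the identity

$$H^{-1}-\omega^{-1}=-\omega^{-2}A+\omega^{-3}A^2-\omega^{-3}H^{-1}A^3,$$

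these estimates yield

$$\|(Q-\omega^{-1})W\|_{HS}\le(\theta+o(1))\,\omega^{-2}\|W\|_{HS}.$$

Since $Q$ is compact and self-adjoint, it has an eigenvalue within $(\theta+o(1))\omega^{-2}$ of $\omega^{-1}$. Taking reciprocals, we obtain $\operatorname{dist}(\omega,\mathcal F)\le\theta+o(1)$.

For large $n$, let $\omega_n$ be a frequency nearest to $gn$. The differences $\omega_n-gn$ are bounded, and the $\omega_n$ are separated because $2\theta<g$. □

### 4.3 Domains with a plane of symmetry

If all trajectories are closed, the frequencies might gather in narrow clusters, as they do on the ball. Under a mirror symmetry, the subprincipal symbol in (2.3) rules this out.

**Theorem 4.2** *Let $\Omega$ be strongly convex, symmetric with respect to a plane, and not a ball. Then there are arbitrarily small admissible steps.*

**Proof** By Theorem 4.1 we may assume $T<\infty$. The flow then has a common period $t_0$. Since $\Gamma$ is not totally umbilic, $D(\Omega)>0$. By Proposition 4.1, all periods exceed $2\pi$.

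Now $Q$ is elliptic with positive principal symbol, so only finitely many of its eigenvalues, counted with multiplicity, lie outside $(0,1]$. Replace them by $1$ and let $H\in\Psi^1$ be the inverse of the resulting operator. The large eigenvalues of $H$ are frequencies, and

$$\sigma_H=h,\qquad \operatorname{sub}H=-\frac{\operatorname{sub}Q}{q^2}=\frac{a\kappa+2b^2-\kappa^2}{\kappa^2}.$$

As $\Phi^{t_0}$ is the identity, $\mathrm e^{-it_0H}$ belongs to $\Psi^0$; see [9,22] and [13, Sect. 29.2]. Its principal symbol is $\zeta\mathrm e^{-i\Theta}$, where $\zeta$ is a constant of modulus one and

$$\Theta(y):=\int_0^{t_0}(\operatorname{sub}H)(\Phi^ty)\,dt.$$

We claim that $\Theta$ is not constant. By the second identity in (4.1) and the invariance of the volume, its mean over $Y$ is zero.

On the other hand, the plane of symmetry meets $\Gamma$ orthogonally in a closed convex curve. The points of $Y$ fixed by the reflection are the covectors tangent to this curve. They form two invariant circles, each of which is a trajectory; let $\tau$ be its minimal period. Along it $b=0$, $a$ is the curvature of the plane curve, and $dt=\kappa\,ds$. Therefore

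$$\int_0^\tau\operatorname{sub}H\,dt=\oint(a-\kappa)\,ds=2\pi-\tau<0.$$

Thus $\Theta<0$ on this trajectory, which proves the claim. Since $Y$ is connected, the range of $\zeta\mathrm e^{-i\Theta}$ contains an arc.

Given $N$, choose $\delta>0$ and points $z_1,\dots,z_N$ of this arc with mutual distances at least $5\delta$. Choose $B_l\in\Psi^0$ whose principal symbol is not identically zero and is supported where $|\zeta\mathrm e^{-i\Theta}-z_l|\le\delta$. Fix a nonzero $\chi\in C_c^\infty(-\pi,\pi)$ with $\|\chi'\|_{L^2}\le\|\chi\|_{L^2}$, and put $W_l=\hat\chi(H-\omega)B_l$.

Formula (4.3) holds with $L=2\pi$ for every $B$. We apply it to the pairs $(\chi,B_l)$, $(\chi',B_l)$ and $(\chi,(\mathrm e^{-it_0H}-z_l)B_l)$, and obtain

$$\|(H-\omega)W_l\|_{HS}^2+\delta^{-2}\|(\mathrm e^{-it_0H}-z_l)W_l\|_{HS}^2\le(2+o(1))\|W_l\|_{HS}^2.$$

Expand both sides in an eigenbasis of $H$. For every large $\omega$ and every $l$, this shows that some eigenvalue $\omega'$ satisfies

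$$|\omega'-\omega|\le2,\qquad |\mathrm e^{-it_0\omega'}-z_l|\le2\delta.$$

The eigenvalues found for different $l$ are at least $\delta/t_0$ apart. Hence, for large $n$, each interval $[5n-2,5n+2]$ contains $N$ frequencies with this separation. Listing them in increasing order shows that $5/N$ is an admissible step. □

## 5 Limits of superlinear convergence of the Krylov–Uzawa iteration

We can now combine the spectral results with the estimates of Sect. 3.

**Theorem 5.1** *Let $\Omega\subset\mathbf R^3$ be a bounded connected domain with $C^\infty$ boundary. Apply the Krylov–Uzawa iteration to (1.1) in $L_0^2(\Omega)$ with a nondegenerate initial error $e_0$.*

*(a) In all cases,*

$$\liminf_{k\to\infty}k\varrho_k(e_0)\ge\frac{\mathrm e}{8\pi}\,T(\Omega)>0.$$

*(b) If $\Omega$ is a ball, then $k\varrho_k(e_0)\to\mathrm e/4$.*

*(c) If $\Omega$ is strongly convex, then $\liminf k\varrho_k(e_0)\ge\frac{\mathrm e}4\sqrt{1+D(\Omega)}$, with $D(\Omega)$ as in (1.2). This exceeds $\mathrm e/4$ unless $\Omega$ is a ball.*

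*(d) If $\partial\Omega$ is a connected surface of revolution and $\Omega$ is not a ball, then $\liminf k\varrho_k(e_0)>\mathrm e/4$.*

*(e) If $\Omega$ is strongly convex, has a plane of symmetry and is not a ball, then $k\varrho_k(e_0)\to\infty$.*

*The same statements hold for the worst-case factor $\varrho_k(\Omega)$. Nondegenerate initial errors occur with $p_0=0$ and $\mathbf f\in C^\infty(\overline\Omega)^3$.*

**Proof** The last assertion follows from Lemma 3.1. Hence all lower bounds for $\varrho_k(e_0)$ pass to $\varrho_k(\Omega)$.

For (a), combine Theorems 3.1 and 4.1 and let $g$ decrease to $2\pi/T$. On a ball, $g=1$ is admissible by (2.2), so Theorem 3.1 and Lemma 3.2 give (b) for both quantities.

Part (c) follows from (a) and Proposition 4.1, since $D(\Omega)=0$ only if the boundary is totally umbilic. Part (d) follows from (a) and Proposition 4.2. Finally, (e) follows from Theorems 3.1 and 4.2. □

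**Remark 5.1** (i) By (a), no smooth three-dimensional domain allows termination for all data, as the disk does, or even a rate $o(1/k)$. By (e), the order $1/k$ is lost on every ellipsoid other than a ball, however small its eccentricity. In view of (3.1), the lower bounds also apply to every variant of the Uzawa method with $e_k=P_k(S)e_0$, $P_k\in\pi_k^1$.

(ii) The rate $O(k^{-2/3})$ in [3] is derived from the estimate $\sum_{i\le j}|\mu_i|=O(j^{1/3})$ for the eigenvalues $\mu_i$ of the compact part of $S$ [3, Theorem 5.1]. This estimate fails when eigenvalues are counted with multiplicity. On the ball, $-1/(4n+2)$ has multiplicity $2n+1$, so the sum equals $n/2$ for $j=n^2+2n$. The superlinear convergence itself is not affected, and we have not used the stated rate.

(iii) Outside the classes in (c) and (d), we have proved the order $1/k$ as a lower bound, but not the constant $\mathrm e/4$. That constant would follow for all smooth domains from the geometric inequality $T(\Omega)\ge2\pi$, which we leave open. We also do not know whether the plane of symmetry can be omitted in (e).

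## References

1. Abbondandolo, A., Lange, C., Mazzucchelli, M.: Higher systolic inequalities for 3-dimensional contact manifolds. arXiv:2107.12138
2. Ammari, H., Chow, Y.T., Liu, H.: Quantum ergodicity and localization of plasmon resonances. J. Funct. Anal. **285** (2023)
3. Axelsson, O., Karátson, J.: Krylov improvements of the Uzawa method for Stokes type operator matrices. Numer. Math. **148**, 611–631 (2021)
4. Beckermann, B., Kuijlaars, A.B.J.: Superlinear convergence of conjugate gradients. SIAM J. Numer. Anal. **39**, 300–329 (2001)
5. Bruneau, V., Raikov, G.: Spectral properties of harmonic Toeplitz operators and applications to the perturbed Krein Laplacian. arXiv:1609.08229
6. Carlitz, L.: On some polynomials of Tricomi. Boll. Un. Mat. Ital. (3) **13**, 58–64 (1958)
7. Costabel, M., Crouzeix, M., Dauge, M., Lafranche, Y.: The inf-sup constant for the divergence on corner domains. Numer. Methods Partial Differ. Equ. **31**, 439–458 (2015)
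8. Crouzeix, M.: On an operator related to the convergence of Uzawa's algorithm for the Stokes equation. In: Computational Science for the 21st Century, pp. 242–249. Wiley, Chichester (1997)
9. Duistermaat, J.J., Guillemin, V.W.: The spectrum of positive elliptic operators and periodic bicharacteristics. Invent. Math. **29**, 39–79 (1975)
10. Francesconi, F., Karátson, J., Lados, B., Rowlett, J.: Geometry-dependent convergence bounds for Krylov methods via Laplace eigenvalues. arXiv:2610.14946
11. Geiges, H.: What does a vector field know about volume? arXiv:2003.06270
12. Helton, J.W.: An operator algebra approach to partial differential equations; propagation of singularities and spectral theory. Indiana Univ. Math. J. **26**, 997–1018 (1977)
13. Hörmander, L.: The Analysis of Linear Partial Differential Operators IV. Springer, Berlin (1985)
14. Ji, Y.-G., Kawagoe, D., Miyanishi, Y.: Precise eigenvalue asymptotics for electrostatic layer potential operators. arXiv:2611.22269
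15. Lichtenstein, L.: Über die erste Randwertaufgabe der Elastizitätstheorie. Math. Z. **20**, 21–28 (1924)
16. Mikhlin, S.G.: The spectrum of a family of operators in the theory of elasticity. Russian Math. Surveys **28**(3), 45–88 (1973)
17. Miyanishi, Y.: Weyl's law for the eigenvalues of the Neumann–Poincaré operators in three dimensions: Willmore energy and surface geometry. arXiv:1806.03657
18. Orlik, P.: Seifert Manifolds. Lecture Notes in Mathematics 291. Springer, Berlin (1972)
19. Taylor, M.E.: Partial Differential Equations II. Springer, New York (1996)
20. Verfürth, R.: A combined conjugate gradient-multi-grid algorithm for the numerical solution of the Stokes problem. IMA J. Numer. Anal. **4**, 441–455 (1984)
21. Wadsley, A.W.: Geodesic foliations by circles. J. Differential Geom. **10**, 541–549 (1975)
22. Weinstein, A.: Asymptotics of eigenvalue clusters for the Laplacian plus a potential. Duke Math. J. **44**, 883–892 (1977)
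23. Wheeler, G.: Rigidity and stability for the Bogovskii constant. arXiv:2609.13763
24. Winther, R.: Some superlinear convergence results for the conjugate gradient method. SIAM J. Numer. Anal. **17**, 14–17 (1980)
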